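# How to count without an ansatz: replica moments and finite-index saddles of spherical landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kent-Dobias and Kurchan predicted the quenched complexity of the mixed spherical $p$-spin model by continuing the moments of the number of stationary points to zero replicas. We compute the exponential growth rate of these moments rigorously for every real replica number $0<n\le1$, and then take $n\to0$. The result covers every finite mixture with a nonlinear term. It also covers non-convex models with several species of equal size, each with a self-interaction, and tuples of stationary points at prescribed nondegenerate overlaps when the mixture has a term of degree at least four. The $n\to0$ limit bounds the count from above with high probability and is attained with probability $e^{-o(N)}$. For one species we also determine, with probability tending to one, the complexity of minima and of saddles of any fixed index, when the Hessian is gapped and its negative eigenvalues are distinct. The answers are infinite-dimensional variational formulas that do not involve $N$. We do not reduce them to the hierarchical saddle point.

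## 1 Introduction

The mean number of stationary points of a spherical spin glass follows from the Kac–Rice formula and random matrix theory [1, 2]. The typical number is harder to find, because rare samples can dominate the mean. The second moment method shows that the two agree for pure models at low energy [3], for their saddles of finite index [4], and at low energy for mixtures close to pure [5]. A truncated version reaches the ground state of models with one step of replica symmetry breaking [6].

Kent-Dobias and Kurchan [7] proposed a formula for general mixtures. They evaluate the $n$th moment of the number of stationary points of given energy and stability on hierarchical matrices, and continue to $n=0$. The calculation has since been extended and rederived by physical methods [8, 9]. It fixes the index only up to subextensive corrections. Saddles of finite index and pairs at fixed overlap are listed in [7] as further problems.

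In this paper we compute the moments directly at real $n$. We obtain three results.

- Theorem 1 gives the growth rate of every moment of order $0<n\le1$, and its replica limit. It applies to the model of [7], to tuples of its stationary points, and to several species without any convexity, under the nondegeneracy assumptions of §2.
- Theorem 2 gives the quenched complexity of gapped stationary points of one species with index exactly $k$ and prescribed distinct negative eigenvalues. Nothing is assumed about the pattern of replica symmetry breaking.
- Theorem 3, from which both follow, gives the fractional moments and the typical size of the volume of configurations that satisfy any open or closed constraint on iterated contractions of the couplings.

The idea is that energy and stability say too little about a point. We record instead its *type*: all inner products between the vectors obtained by feeding the point repeatedly into the coupling tensors. At this resolution, a type of finite annealed entropy is either absent from a typical sample or present with its annealed volume. It is present exactly when none of its clusters, in the sense of §3.3, has more annealed entropy than the whole.

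Several ingredients come from earlier work. Free energies of non-convex spherical models were recently found by Chen and Mourrat [10] and Chen [11]; those results concern Gaussian energies without constraints on the gradient. Types and their entropy are modeled on Bowen's $f$-invariant and on typical processes on random regular graphs [12, 13, 14], and on Austin's entropy for tuples of random unitary matrices [15]. We use Bolthausen's Gaussian conditioning [16] and the planting method [17]. The passage from superconcentration to many orthogonal solutions is Chatterjee's [18]. Subag [19] and Huang and Sellke [6] used orthogonal solutions to get estimates that hold around all points at once. The diagram expansion in the appendix is related to [20, 21].

The paper is organized as follows. §2 defines the models and §3 states the results. §4 shows that some volumes essentially cannot fall below their typical value. §5 deduces Theorem 3. §6 and §7 pass from volumes to numbers of stationary points, and §8 interprets the formulas.

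## 2 The model

Let $G=(G_\alpha)$ be a finite family of independent tensors on $\mathbb R^N$, of orders $p_\alpha\ge1$. Their entries are independent centered Gaussians of variance $1/N$, not symmetrized. We write $|\cdot|$ for Euclidean norms, $\|G_\alpha\|$ for the injective norm, and $\|G\|=\max_\alpha\|G_\alpha\|$. It is standard that
$$\mathbb P(\|G_\alpha\|>C_{p_\alpha}+u)\le e^{-Nu^2/2}.\tag{1}$$

A configuration is a tuple $x=(x_1,\dots,x_\ell)$ of unit vectors. Its energy density is a finite sum
$$h(x)=\sum c_{\alpha,i_1\dots i_{p_\alpha}}\,G_\alpha(x_{i_1},\dots,x_{i_{p_\alpha}})$$
with coefficients independent of $N$. We assume one of the following.

**(S) Species.** For each $i$, some tensor of order at least two enters $h$ only through a nonzero multiple of $G_\alpha(x_i,\dots,x_i)$. The other terms are arbitrary.

**(C) Copies.** $h(x)=\sum_ih_0(x_i)$, where $h_0(z)=\sum_pc_pG_p(z,\dots,z)$ and $c_p\ne0$ for some $p\ge4$.

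Case (S) with $\ell=1$ is the mixed model of [7], with covariance function $f(z)=\sum_pc_p^2z^p$ and possibly an external field. In case (C), a stationary point of $h$ is an $\ell$-tuple of stationary points of $h_0$.

The overlaps, stabilities and gradient are
$$Q_{ij}=x_i\cdot x_j,\qquad\mu_i=-x_i\cdot\partial_ih,\qquad g_i=\partial_ih+\mu_ix_i .$$
The Hessian $J$ is the compression of $\partial\partial h+\bigoplus_i\mu_iI$ to the tangent space. Put $y=(Q,h,\mu)$, and fix a target $y^*=(Q^*,E,\mu^*)$ with $Q^*$ positive definite and of unit diagonal. Our object is
$$\mathcal N_\delta=\#\{x:\ g(x)=0,\ |y(x)-y^*|<\delta\}.$$

Two standard quantities enter the answer; their properties are checked in §6.1. First, the covariance of $g(x)$ is $\Gamma_x/N$, with $\Gamma_x$ invertible on the tangent space. On tuples orthogonal to all the $x_i$ it acts as $\Gamma(Q)\otimes I$ for an $\ell\times\ell$ matrix $\Gamma(Q)$. We measure the gradient by the *residual* $\rho$, where
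$$\rho^2=\ell^{-1}\,g\cdot\Gamma_x^{-1}g .$$
Second, at given $Q$ and $\mu$, the eigenvalue counting measure of $J$ divided by $N$ has a limit $\nu_y$. We set $\mathcal D(y)=\int\log|\lambda|\,d\nu_y(\lambda)$.

For $\ell=1$ we have $\Gamma=f'(1)$, and $\nu_y$ is the semicircle with center $\mu$ and radius $\mu_m=2\sqrt{f''(1)}$. We then write $\mathcal D(\mu)$, as in [7].

## 3 Landscape complexity

### 3.1 Types

In §3.1–§3.3 the family of tensors may be countable, and the $x_i$ need not be unit vectors.

*Terms* are defined recursively. The symbols $1,\dots,\ell$ are terms, with vectors $u_i=x_i$. A tensor $G_\alpha$, one of its slots, and $p_\alpha-1$ terms form a new term $t$. Its vector $u_t(G,x)$ is the contraction of $G_\alpha$ with the vectors of those terms, leaving the chosen slot open. The *type* of $x$ is the array
$$\tau(G,x)=(u_t\cdot u_{t'})_{t,t'} .$$
On bounded sets each $u_t$ is Lipschitz in $x$, and in the tensors for the injective norm, uniformly in $N$. We use this constantly. Both $y$ and $\rho$ are continuous functions of finitely many entries of the type, the latter where $Q$ is positive definite.

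The same recursion makes sense for a tuple $e$ in any real Hilbert space with bounded multilinear forms $T_\alpha$. We call any array obtained in this way a type. A type $\tau$ determines, up to isomorphism, the closed span $K_\tau$ of its terms together with the forms and the tuple $e$.

Types carry the product topology. Given bounds on $|e|$ and on each $\|T_\alpha\|$, they form a compact set: the entries are bounded, and positivity, multilinearity and the bounds are closed conditions on them.

A *window* $A$ is a set of arrays whose entries on a finite set of terms lie in an open cube with rational center and radius. The finite set contains $1,\dots,\ell$ and is closed under taking subterms. The window $cA$ has $c$ times the radius. Let $\mathrm{vol}$ be Lebesgue measure on $(\mathbb R^N)^\ell$ multiplied by $(N/2\pi e)^{N\ell/2}$, and put
$$Z_A=\mathrm{vol}\{x:\tau(G,x)\in A\}.$$

### 3.2 The annealed entropy

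Give each tensor a level in $\{0,1,\dots\}$, with finitely many at each level. For a finite family take all levels zero.

We build subspaces $K_0\subset K_1\subset\cdots$ of $K_\tau$ with nested orthonormal bases, starting from $K_0=\operatorname{span}(e)$. A *query* of level at most $d$ contracts a form of level at most $d$ with basis vectors of $K_d$ in all slots but one. The space $K_{d+1}$ is spanned by $K_d$ and the answers.

Let $W_d$ be the Gram matrix of the answers to the queries of level exactly $d$, projected onto $K_d^\perp$. Let $S_d$ list the entries, in the basis of $K_d$, of the forms of level at most $d$, omitting those that are coordinates of answers of lower level. Define
$$a(\tau)=\frac12\log\det Q-\frac12\sum_{d\ge0}\Big(|S_d|^2+\operatorname{Tr}(W_d-I)-\log\det W_d\Big).\tag{2}$$
Each summand is nonnegative. If $Q$ or some $W_d$ is singular, $a(\tau)=-\infty$.

**Lemma 1.** *For every type,*
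$$a(\tau)=\inf_{A\ni\tau}\liminf_N\frac1N\log\mathbb EZ_A=\inf_{A\ni\tau}\limsup_N\frac1N\log\mathbb EZ_A .$$

*Proof.* Fix linearly independent $x_i$ and put the queries to $G$ level by level. Take the basis $xQ^{-1/2}$ of $K_0$, and extend it at each step by the projected answers multiplied by $W_d^{-1/2}$. By induction and Gaussian conditioning:

> (∗) Given the answers of level at most $d$, the entries with at least two indices outside $K_d$, and all entries of tensors of higher level, are independent $N(0,1/N)$ variables in any adapted orthonormal basis.

At the next level, $S_{d+1}$ and the projected answers use disjoint sets of such entries. Hence all the $S_d$ and $W_d$ are independent. The $S_d$ are Gaussian, and $W_d$ is Wishart with $N-\dim K_d$ degrees of freedom. Their large deviation rates are the terms of the sum in (2). Integration over $x$ contributes $\frac12\log\det Q$.

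If $Q$ and all $W_d$ are nonsingular at $\tau$, then near $\tau$ the data $(Q,S_0,W_0,\dots,S_d,W_d)$ are continuous functions of finitely many entries of the type. Conversely, each entry is a continuous function of these data for $d$ large. The claim follows. Otherwise the data up to the first singular matrix are still continuous near $\tau$, and their rate at $\tau$ is infinite. ∎

In particular, (2) does not depend on the levels or bases chosen.

### 3.3 Clusters

A closed subspace $M$ is *invariant* if contracting any form with vectors of $M$ in all slots but one gives a vector of $M$. Equivalently, the forms vanish when one argument is in $M^\perp$ and the others are in $M$.

Choose an orthonormal basis $(b_i)$ of $M$. Fill some slots of a form, possibly none, with basis vectors, leaving at least two open, and restrict the open slots to $M^\perp$. All ways of doing this give the *quotient family*. It is countable and all its orders are at least two. For invariant $M\subset K_\tau$, let $\tau/M$ be the type of $P_{M^\perp}e$ for the quotient family.

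Multilinearity gives the following fact, which we call *gluing*. A subspace $L\subset M^\perp$ is invariant for the quotient family if and only if $M\oplus L$ is invariant. The forms on $M\oplus L$ are determined by the forms on $M$ and the quotient forms on $L$. In particular $K_{\tau/M}=K_\tau\ominus M$.

The *cluster entropy* is
$$s(\tau)=\sup_M\,a(\tau/M),\tag{3}$$
where $M$ ranges over the invariant subspaces of $K_\tau$, with any choice of basis. We will see that $s\ge a$. We call $\tau$ *typical* if $s(\tau)=a(\tau)>-\infty$. For a set $O$ of types and $0<n\le1$, define
$$I_n(O)=\sup_{\tau\in O,\ a(\tau)>-\infty}\big[a(\tau)-(1-n)s(\tau)\big],\qquad I(O)=\sup_{\tau\in O\text{ typical}}a(\tau).$$

### 3.4 The solution

Let $O_{\delta,\epsilon}$ be the set of types with $Q_{ii}=1$, $|y-y^*|<\delta$ and $\rho<\epsilon$. Put
$$\kappa_\epsilon=\mathcal D(y^*)-\tfrac12\log\det\Gamma(Q^*)-\ell\log\epsilon,$$
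$$\phi_n=\lim_{\delta\to0}\limsup_{\epsilon\to0}\big[I_n(O_{\delta,\epsilon})+n\kappa_\epsilon\big],\qquad\Sigma=\lim_{\delta\to0}\limsup_{\epsilon\to0}\big[I(O_{\delta,\epsilon})+\kappa_\epsilon\big].$$

**Theorem 1.** *Assume (S) or (C), and let $Q^*$ be positive definite.*

*(i) For every $0<n\le1$,*
$$\lim_{\delta\to0}\liminf_N\frac1N\log\mathbb E\mathcal N_\delta^{\,n}=\lim_{\delta\to0}\limsup_N\frac1N\log\mathbb E\mathcal N_\delta^{\,n}=\phi_n .$$

*(ii) If $r>\Sigma$, there are $\delta,c>0$ with $\mathbb P(\mathcal N_\delta\ge e^{Nr})\le e^{-cN}$ for large $N$. If $r<\Sigma$, then $\mathbb P(\mathcal N_\delta\ge e^{Nr})=e^{-o(N)}$ for every $\delta>0$.*

*(iii) $\lim_{n\to0}\phi_n/n=\Sigma$.*

Next take the mixed model, with $\ell=1$ and $f''(1)>0$. Fix $E$, $\mu^*>\mu_m$, an integer $k\ge0$, and numbers
$$\lambda_1^*<\dots<\lambda_k^*<0<\lambda_+<\mu^*-\mu_m .$$
Let $\mathcal N^{(k)}_\delta$ count the stationary points whose energy, stability and $k$ lowest Hessian eigenvalues are within $\delta$ of $E,\mu^*,\lambda_1^*,\dots,\lambda_k^*$, and whose other eigenvalues exceed $\lambda_+-\delta$. For small $\delta$ these points have index exactly $k$.

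Consider tuples $(x,v_1,\dots,v_k)$ of unit vectors. Extend $J$ to $\mathbb R^N$ by $Jx=\mu x$, and set
$$\lambda_j=v_j\cdot Jv_j,\qquad\Phi=(g,\ Jv_1-\lambda_1v_1,\dots,\ Jv_k-\lambda_kv_k).$$
The same expressions define $J$, $\lambda_j$ and $\Phi$ on $K_\tau$ for any type of such tuples. Let $O^{(k)}_{\delta,\epsilon}$ be the set of types for which

- $h,\mu,\lambda_1,\dots,\lambda_k$ are within $\delta$ of their targets;
- $|\Phi|^2<(k+1)\epsilon^2$;
- the compression of $J$ to $K_\tau\ominus\operatorname{span}(v)$ has spectrum in $(\lambda_+-\delta,\infty)$.

Define
$$\Sigma_k=\mathcal D(\mu^*)+\sum_{j=1}^k\mathcal D(\mu^*-\lambda_j^*)+\lim_{\delta\to0}\limsup_{\epsilon\to0}\big[I(O^{(k)}_{\delta,\epsilon})-(k+1)\log\epsilon\big].$$

**Theorem 2.** *In this setting, if $r<\Sigma_k$ then $\mathbb P(\mathcal N_\delta^{(k)}\ge e^{Nr})\to1$ for every $\delta>0$. If $r>\Sigma_k$, this probability tends to zero for small $\delta$.*

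Both theorems rest on a statement about volumes. For a set $O$ of types with $Q_{ii}=1$, let $Z_O^\circ$ be the uniform probability, on the product of spheres, of $\{x:\tau(G,x)\in O\}$.

**Theorem 3.** *Let $G$ be any finite family as in §2, and let $0<n\le1$.*

*(i) If $O$ is relatively open, then $\liminf\frac1N\log\mathbb E(Z_O^\circ)^n\ge I_n(O)$, and $\mathbb P(Z_O^\circ\ge e^{Nr})\to1$ for $r<I(O)$.*

*(ii) If $O$ is closed, then $\limsup\frac1N\log\mathbb E(Z_O^\circ)^n\le I_n(O)$, and $\mathbb P(Z_O^\circ\ge e^{Nr})$ is exponentially small for $r>I(O)$.*

## 4 The lower tail

In §4 and §5 we fix a nonprincipal ultrafilter on the integers. Limits, $o(1)$ terms and the phrase "for most $N$" refer to it. A bound on a limit that holds for every ultrafilter holds along the full sequence.

We often use a *diagonal argument*: if every finite subset of a countable list of requirements can be met for most $N$, then a single sequence meets each requirement for most $N$. An event is *very rare* if, for every $C$, its probability is at most $e^{-CN}$ for most $N$.

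### 4.1 Families without a field

The basic input is proved in the appendix.

**Lemma 2.** *Let $X$ be a finite Gaussian family with all orders at least two. Let $F_N(X)$ be invariant under the simultaneous action of $O(N)$ on all slots, and Lipschitz for $\|\cdot\|$ uniformly in $N$. Then $N\operatorname{Var}F_N\to0$.*

For a family with all orders at least two, call a pair $(B,r)$ *likely* if $\mathbb P(Z_B\ge e^{Nr})=e^{-o(N)}$. For a type $\theta$ of such a family, put
$$q(\theta)=\sup\{r:\ (B,r)\text{ is likely for every window }B\ni\theta\}.$$
Markov's inequality gives $q\le a$.

**Lemma 3.** *Let $(B,r)$ be likely for a family $X$ with all orders at least two. Let $\gamma>0$ and $m\in\mathbb N$. Outside a very rare event, every subspace $U$ of dimension at most $m$ satisfies*
$$\mathrm{vol}\big\{\xi:\ \tau(X,\xi)\in2B,\ \ |P_Uu_t(X,\xi)|<\gamma\text{ for all terms }t\text{ of }B\big\}\ge e^{N(r-\gamma)}.\tag{4}$$

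*Proof.* We keep only the finitely many tensors that occur in $B$.

*Step 1: (4) holds with $\frac32B$ in place of $2B$, with probability tending to one.*

Let $Y$ be an independent Gaussian matrix. Fix $R$ so that $\|X\|,\|Y\|\le R/2$ outside an exponentially small event. For $\|X\|,\|Y\|\le R$ define
$$F(X,Y)=\frac1N\log\int\exp N\Big[-\Lambda\operatorname{dist}\big(\tau(X,\xi),B\big)+\beta\sum_tY(u_t,u_t)\Big]\,d\mathrm{vol}(\xi).$$
The sum and the distance involve the terms of $B$. The integral is over a fixed ball containing all tuples with type in $2B$.

Choose $\beta>0$ so that the second term in the bracket is at most $\gamma/10$ in modulus. Then choose $\Lambda$ so that types outside $\frac54B$ contribute at most $e^{N(r-\gamma)}$ to the integral. The function $F$ is invariant and Lipschitz. Extend it to all $(X,Y)$ by infimal convolution with a multiple of $\|\cdot\|$, which preserves both properties.

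With probability $e^{-o(N)}$ we have $F\ge r-\gamma/10$. By Gaussian concentration, $F\ge r-\gamma/5$ with probability tending to one. When the norms are below $R$, $\nabla_YF=\beta\Pi$, where $\Pi$ is the Gibbs average of $\sum_tu_tu_t^{\mathsf T}$.

Let $(X',Y')$ be obtained from $(X,Y)$ by running the Ornstein–Uhlenbeck process for a small fixed time $\sigma$. The Hermite expansion and Lemma 2 give
$$\mathbb E\,\big|\mathbb E[\nabla F(X',Y')\mid X,Y]\big|^2\le C_\sigma N\operatorname{Var}F\to0 .$$
Since $\nabla F$ is bounded, $(X,Y)$ has the following two properties with probability tending to one.

- The conditional mean of $\Pi(X',Y')\,\mathbf 1\{\|X'\|,\|Y'\|<R\}$ has Euclidean norm $o(1)$.
- With conditional probability at least $\frac12$, we have $\|X'\|,\|Y'\|<R$, $\|X'-X\|\le C\sqrt\sigma$ and $F(X',Y')\ge r-\gamma/5$.

Fix such $(X,Y)$ and any $U$. Since $\Pi$ is positive semidefinite, some $(X',Y')$ as in the second property has $\operatorname{Tr}(P_U\Pi)=o(1)$, uniformly in $U$. At least half of its Gibbs mass lies on tuples with type in $\frac54B$ and $|P_Uu_t|<\gamma/2$. These tuples have volume at least $\frac12e^{N(r-3\gamma/10)}$. For $\sigma$ small they meet the required conditions for $X$.

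*Step 2: the failure is very rare.*

Fix $L$. Apply Step 1 with a small $\zeta$ in place of $\gamma$ and a large $m'$ in place of $m$. By Gaussian isoperimetry, outside an event of probability $e^{-NL^2/2}$ we can write $X=X^0+\Delta$. Here $|\Delta|\le2L$, $\|X^0\|\le R$, and $X^0$ satisfies the conclusion of Step 1.

View each $\Delta_\alpha$ as a matrix from one slot to the others, in all possible ways. Enlarge $U$ to $U'$ by adding the singular vectors in $\mathbb R^N$ with singular value above $\zeta$. This adds at most $CL^2/\zeta^2$ dimensions, which determines $m'$.

If $|P_{U'}u|<\zeta$, then contracting $\Delta_\alpha$ with $u$ in any slot gives a tensor of norm at most $\zeta(2L+|u|)$. Every contraction has at least one input, because all orders are at least two. By induction on terms, $|u_t(X,\xi)-u_t(X^0,\xi)|\le C_L\zeta$ for the tuples that Step 1 supplies for $X^0$ and $U'$. Taking $\zeta$ small proves (4) outside probability $e^{-NL^2/2}$, and $L$ is arbitrary. ∎

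Now let $G$ be any countable family. For an orthonormal frame $b=(b_1,\dots,b_k)$ in $\mathbb R^N$, define $G/b$ by filling slots as in §3.3 and composing the open slots with the projection onto $b^\perp$.

**Lemma 4.** *Let $(B,r)$ be likely for the Gaussian family indexed like $G/b$. Outside a very rare event, (4) holds for all frames $b$ and all $U$ at once, with $G/b$ in place of $X$ and $3B$ in place of $2B$.*

*Proof.* For a fixed frame, $G/b$ has the law of a Gaussian family $X$ compressed to $b^\perp$. Apply Lemma 3 with $U+\operatorname{span}(b)$ and a smaller tolerance. On $\|X\|\le R$, the compression barely changes the vectors $u_t$ that the lemma supplies. Since $R$ in (1) is arbitrary, the claim for this frame holds with $\frac52B$ and $\gamma/2$, outside a very rare event.

When the relevant tensors have norm at most $R$, the map $b\mapsto G/b$ is Lipschitz. A union bound over a net of $e^{C_RN}$ frames, followed again by (1), finishes the proof. ∎

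### 4.2 Extensions

An *environment* is a deterministic sequence of families $G^N$ in which the norm of each tensor is bounded for most $N$. It is *generic* if the conclusion of Lemma 4 holds for most $N$, for each $k$, $m$, rational $\gamma$, and likely $(B,r)$ with $r$ rational. These are countably many conditions.

Let $\mathbb H$ be the Hilbert space of bounded sequences $x^N\in\mathbb R^N$, modulo those that tend to zero. An environment defines bounded forms on $\mathbb H$. For $\Xi\subset\mathbb H^\ell$ put
$$\operatorname{ent}(\Xi)=\inf\lim\frac1N\log\mathrm{vol}(\Xi_N).$$
The infimum is over sequences of measurable sets $\Xi_N$ such that every representative of every point of $\Xi$ lies in $\Xi_N$ for most $N$. This quantity is monotone and translation invariant, and on a finite union it equals the maximum over the parts.

Suppose that $\Xi$ is defined by countably many equations, each fixing an inner product between iterated contractions of the variable and of fixed vectors. Suppose that the first equations fix the norms of the variable. Then
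$$\operatorname{ent}(\Xi)=\lim_{m\to\infty}\lim\frac1N\log\mathrm{vol}\{\text{the first }m\text{ equations hold within }1/m\}.\tag{5}$$
Indeed, the sets on the right are admissible choices of $\Xi_N$. By the diagonal argument, any admissible choice contains one of them for most $N$.

**Proposition 5.** *In a generic environment, let $K\subset\mathbb H$ be a separable invariant subspace with basis $(b_i)$, and let $K'\subset\mathbb H$ be any separable subspace. Let $\theta$ be a type for the quotient family of $K$. Let $\Xi$ be the set of $\xi\in(K^\perp)^\ell$ that have quotient type $\theta$ and whose quotient terms are all orthogonal to $K'$. Then $\operatorname{ent}(\Xi)\ge q(\theta)$.*

*Proof.* Assume $q(\theta)>-\infty$, so that $a(\theta)>-\infty$. A quotient term $t$ other than a generator is formed in two steps. One contracts some $T_\alpha$ with basis vectors and with $j\ge1$ earlier terms, and then projects onto $K^\perp$.

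Before the projection, the component along $b_i$ is zero if $j=1$, by invariance. If $j\ge2$, it is the value of a quotient form on the earlier terms, which is an entry of the quotient type. Let $m_{t,i}$ be the value that $\theta$ prescribes for this component.

We claim $\sum_im_{t,i}^2<\infty$. In the Gaussian model, all but finitely many of these entries are conditionally independent Gaussians of variance $O(1/N)$, given the earlier terms. A divergent sum would therefore force $a(\theta)=-\infty$, by Lemma 1.

Put $m_t=\sum_im_{t,i}b_i$. Define $w_t(\xi)$ by the same recursion as the quotient terms, but subtracting $m_t$ instead of projecting. Then $\Xi$ is the solution set of
$$w_t\cdot w_{t'}=\theta_{tt'},\qquad w_t\perp K+K' .$$
By (5) it suffices to solve finitely many of these equations approximately.

Choose $k$ so large that $b=(b_1,\dots,b_k)$ contains the basis vectors that occur in the terms involved, and nearly spans their $m_t$. Represent $b$ by orthonormal frames. Let $B\ni\theta$ be a small window that includes these terms and the entries $m_{t,i}$ with $i\le k$. Let $U$ be spanned by $b$, by the finitely many test vectors from $K+K'$, and by the contractions of the relevant tensors with vectors of $b$ in all slots but one.

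For rational $r<q(\theta)$, genericity supplies tuples $\xi$ of volume at least $e^{N(r-\gamma)}$. For these tuples, the components along $b$ that the recursion for $G/b$ removes are close to the $m_{t,i}$. This follows from the choice of $B$ when $j\ge2$ and of $U$ when $j=1$. By induction, $w_t(\xi)$ is close to $u_t(G/b,\xi)$. The errors are as small as we like if first $k$ is large, and then $B$ and $\gamma$ are small. The equations thus hold approximately on the required volume. ∎

## 5 General solution

Fix a countable family and a type $\tau$ with $a(\tau)>-\infty$. Write $K=K_\tau$.

### 5.1 Planting

A sequence of sets $\mathcal B$ of pairs $(G,x)$ is *negligible* if, for some window $A\ni\tau$,
$$\lim\frac1N\log(\mathbb P\otimes\mathrm{vol})\big(\mathcal B\cap\{\tau(G,x)\in A\}\big)<a(\tau).$$
Finite unions of negligible sets are negligible. So are very rare events, the complement of any window about $\tau$, and $\{\|G_\alpha\|>R_\alpha\}$ for large $R_\alpha$. The whole space is not negligible, by Lemma 1. The diagonal argument therefore gives the following.

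> **Selection.** In any non-negligible set one can choose a sequence $(G^N,x^N)$ such that the environment is generic, $x\in\mathbb H^\ell$ has type $\tau$, and each of countably many given negligible sets is avoided for most $N$.

Let $\omega$ be the type of a pair of tuples $(e,e')$ in which $e$ has type $\tau$. Then $K$ is an invariant subspace of $K_\omega$. We write $\omega/K$ for the quotient type of $P_{K^\perp}e'$, in any basis of $K$.

**Lemma 6.** *If $r>q(\omega/K)$, there is a window $B\ni\omega$ for which*
$$\mathcal B(B,r)=\big\{(G,x):\ \mathrm{vol}\{x':\tau(G,x,x')\in B\}\ge e^{Nr}\big\}$$
*is negligible.*

*Proof.* Take $q(\omega/K)<r'<r''<r$. There are a window $B'\ni\omega/K$ and $c>0$ with $\mathbb P(Z_{2B'}\ge e^{Nr'})\le e^{-3cN}$ for most $N$.

We first transfer this bound to the restriction $X^-$ of the Gaussian family $X$ to $\mathbb R^{N-k}$, for fixed $k$. Condition on $X^-$, with $\|X^-\|\le R$. For each $\xi$ in $(\mathbb R^{N-k})^\ell$, contract $X$ with the vectors $u_t(X^-,\xi)$. The last $k$ coordinates of the results are Gaussian of variance $O(1/N)$.

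Hence, with conditional probability at least $\frac12$, $\|X\|$ is bounded and $u_t(X,\xi)=u_t(X^-,\xi)+o(1)$ on half of the volume counted by $Z_{B'}(X^-)$. Thickening by $1/N$ in the remaining coordinates costs a factor $e^{-o(N)}$. Taking $R$ large, we get
$$\mathbb P\big(Z_{B'}(X^-)\ge e^{Nr''}\big)\le3e^{-3cN}.\tag{6}$$
The constant $c$ does not depend on $k$.

Choose $A\ni\tau$ with $\mathbb EZ_A\le e^{N(a(\tau)+c)}$. Choose $d$ so large that the queries of level at most $d$ determine the terms of $A$. The projections onto $K_d$ converge strongly to $P_K$. So for large $d$ we may replace $K^\perp$ by $K_d^\perp$, and the finitely many basis vectors occurring in $B'$ by nearby orthonormal vectors of $K_d$, without moving the quotient type of $e'$ out of $B'$.

As in Lemma 1, the basis of $K_d$ is a combination of terms whose coefficients depend continuously on the type near $\tau$. Hence there is a window $B\ni\omega$ such that $\tau(G,x,x')\in B$ implies that $P_{K_d^\perp}x'$ has type in $B'$ for the corresponding filled and compressed tensors.

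By (∗), given the answers of level at most $d$, these tensors form a Gaussian family on $K_d^\perp$. Projecting $x'$ loses at most a factor $e^{o(N)}$ in volume. By (6), the measure of $\mathcal B(B,r)\cap\{\tau(G,x)\in A\}$ is at most $3e^{N(a(\tau)-2c)}$. ∎

In any generic environment, let $x$ have type $\tau$ and identify $K$ with the subspace that $x$ generates. Write $\operatorname{ent}(\omega\mid x)$ for the entropy of the set of $x'$ such that $(x,x')$ has type $\omega$. If $\xi$ has quotient type $\omega/K$, then $x'=P_Ke'+\xi$ belongs to this set, by gluing. Proposition 5 gives
$$\operatorname{ent}(\omega\mid x)\ge q(\omega/K).\tag{7}$$

Call $(G^N,x^N)$ *planted* if it is chosen as in the selection principle and avoids every negligible set $\mathcal B(B,r)$ with rational $r$. By Lemma 6, *equality holds in (7) for planted sequences.* In particular $q(\omega/K)$ does not depend on the basis.

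By (5), $\operatorname{ent}(\omega\mid x)$ is upper semicontinuous in $\omega$. By a finite covering, the entropy of the set of $x'$ whose pair type lies in a compact set is the maximum of $\operatorname{ent}(\omega\mid x)$ over that set. Let $\mathcal J$ be the set of pair types in which both tuples have type $\tau$, and put
$$s_*(\tau)=\max_{\omega\in\mathcal J}q(\omega/K).$$
We have shown that
$$\operatorname{ent}\{x'\text{ of type }\tau\}\ge s_*(\tau)\tag{8}$$
in every generic environment that contains $\tau$, with equality in planted ones.

Let $r>s_*(\tau)$. The sets $\{Z_A\le e^{Nr}\}$, for $A\ni\tau$, cannot all be negligible. Otherwise a planted sequence avoiding them all would violate the equality in (8). Hence, for all small enough windows $A\ni\tau$,
$$\mathbb E\big[Z_A;\ Z_A\le e^{Nr}\big]\ge e^{N(a(\tau)-o(1))}.\tag{9}$$
In particular $s_*(\tau)\ge a(\tau)$.

### 5.2 The dominant cluster

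So far $s_*$ could depend on the ultrafilter. We now compute it.

**Proposition 7.** $s_*(\tau)=s(\tau)$.

*Proof.* Fix a planted sequence for $\tau$.

*Lower bound.* Let $M\subset K$ be invariant, and suppose that $\bar\tau=\tau/M$ has $a(\bar\tau)>-\infty$. Apply the inequality $s_*\ge a$ to $\bar\tau$, in the quotient family. It gives a pair $(\bar e,\bar e')$ of tuples of type $\bar\tau$, with pair type $\bar\omega$, such that
$$q(\theta)\ge a(\bar\tau),\qquad\theta=\bar\omega/(K\ominus M).$$
Taking the quotient by $M$ and then by $K\ominus M$ produces the quotient family of $K$. Proposition 5 therefore supplies a set of tuples $\xi\perp K$ of quotient type $\theta$, with entropy at least $a(\bar\tau)$. Set
$$x'=P_Mx+P_{K\ominus M}\bar e'+\xi .$$
By gluing, $P_{M^\perp}x'$ has quotient type $\bar\tau$. By gluing again, $x'$ has type $\tau$. Thus $s_*(\tau)\ge a(\tau/M)$.

*Upper bound.* Each $\omega\in\mathcal J$ defines an isometry $\iota:K\to K_\omega$ that sends $u_t(e)$ to $u_t(e')$ and commutes with contractions. Its *overlap operator* is $\mathsf C_\omega=P_K\iota$, a contraction on $K$. The map $\omega\mapsto\mathsf C_\omega$ is continuous for the weak operator topology. So
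$$\mathcal S=\{\mathsf C_\omega:\ \omega\in\mathcal J,\ \operatorname{ent}(\omega\mid x)=s_*(\tau)\}$$
is nonempty and weakly compact.

We show that $\mathcal S$ is closed under products. Let $\omega_1,\omega_2$ be maximizers. Choose $x'$ such that $(x,x')$ has type $\omega_1$, and let $K'$ be the subspace that $x'$ generates. Apply Proposition 5 with the roles of $K$ and $K'$ exchanged. It gives a set of tuples $x''$, of entropy at least $s_*(\tau)$, such that $(x',x'')$ has type $\omega_2$ and generates a space $K'\oplus L$ with $L\perp K$.

Let $\iota',\iota''$ be the isometries from $K$ that correspond to $x',x''$. Then
$$P_K\iota''=P_KP_{K'}\iota''=P_K\iota'\,\mathsf C_{\omega_2}=\mathsf C_{\omega_1}\mathsf C_{\omega_2}.$$
The pair types with this overlap operator form a closed set, so one of them is a maximizer. Thus $\mathsf C_{\omega_1}\mathsf C_{\omega_2}\in\mathcal S$.

The Ellis–Numakura lemma [22] states that a nonempty compact Hausdorff semigroup with separately continuous multiplication contains an idempotent. An idempotent contraction is an orthogonal projection. So some maximizer $\omega$ has $\mathsf C_\omega=P_M$ for a closed subspace $M\subset K$.

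Since $\iota$ is an isometry, $M$ is exactly its set of fixed vectors. Since $\iota$ commutes with contractions, $M$ is invariant. Moreover $\iota$ maps $K\ominus M$ into $K^\perp$, so $P_{K^\perp}\iota=\iota P_{K\ominus M}$.

Extend a basis of $M$ to a basis of $K$. The last identity shows that $\omega/K$ agrees with $\tau/M$ on all terms whose filled slots use only vectors of $M$. Every window about $\tau/M$ is thus a window about $\omega/K$. By Lemma 1,
$$s_*(\tau)=q(\omega/K)\le a(\omega/K)\le a(\tau/M)\le s(\tau).\qquad∎$$

### 5.3 Proof of Theorem 3

Each $u_t$ is homogeneous in each $x_i$. Let $\tau$ have $Q_{ii}=1$ and let $A\ni\tau$. Polar coordinates give $Z_A^\circ\le e^{o(N)}Z_{2A}$. For any $\gamma>0$ they also give $Z_{A'}\le e^{N\gamma}Z_A^\circ$ when $A'\ni\tau$ is small enough. It therefore suffices to estimate $Z_A$ for small windows.

*(i)* Let $\tau\in O$ with $a(\tau)>-\infty$, and let $r>s(\tau)$. By (9), small windows satisfy
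$$\mathbb EZ_A^n\ge e^{N(a(\tau)-(1-n)r-o(1))}.$$
This gives the first claim.

If $\tau$ is typical, take $r=a(\tau)+\gamma$ in (9). For small windows, and hence for all windows $A\ni\tau$,
$$\mathbb P\big(Z_A\ge e^{N(a(\tau)-\gamma)}\big)\ge e^{-N(\gamma+o(1))}.$$
Since $\gamma$ is arbitrary, the event $\{Z_A\ge e^{Nr'},\ \|G\|\le R\}$ has probability $e^{-o(N)}$ for each $r'<a(\tau)$ and large $R$. By Gaussian isoperimetry, $G$ is within distance $o(1)$ of this event with probability tending to one. Thus
$$\mathbb P(Z_{2A}\ge e^{Nr'})\to1.\tag{10}$$

*(ii)* Fix $R$. Let $a(\tau)>-\infty$, $A\ni\tau$ and $r<s(\tau)$. We claim that there is a window $A'\subset A$ about $\tau$ with the following property. Outside a very rare event, if $\|G\|\le R$ and some $x$ has type in $A'$, then $Z_A\ge e^{Nr}$.

Suppose not. Then for each $A'$ and each finite list of genericity conditions, there is a counterexample satisfying that list, for most $N$. The diagonal argument gives a generic environment that contains $\tau$ and has $Z_A<e^{Nr}$. This contradicts (8).

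Up to errors smaller than any exponential, the claim gives
$$\mathbb E[Z_{A'}^n;\|G\|\le R]\le e^{-N(1-n)r}\,\mathbb EZ_A,\qquad\mathbb P(Z_{A'}>0,\ \|G\|\le R)\le e^{-Nr}\,\mathbb EZ_A.\tag{11}$$
When $a(\tau)=-\infty$ we use $\mathbb EZ_A^n\le(\mathbb EZ_A)^n$ instead.

The types in $O$ with forms bounded by $R$ form a compact set. Cover it by finitely many windows whose doubles lie in windows $A'$ as above. The first bound in (11), with $A$ small and $r$ close to $s(\tau)$, gives the moment estimate on $\|G\|\le R$. Letting $R\to\infty$ removes this restriction, by (1).

For the last claim, take $I(O)<r'<r$, with $r$ now as in the statement. A type in $O$ with $a(\tau)<r'$ has a window whose volume is at most $e^{Nr'}$ outside an exponentially small event, by Markov's inequality. Any other type in $O$ has $s(\tau)>a(\tau)$. By the second bound in (11), it has a window that is empty outside an exponentially small event. A finite cover completes the proof. ∎

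## 6 The replicated problem

We now compare the number of stationary points with a Kac–Rice integral whose $\delta$-function is broadened:
$$V_{\delta,\epsilon}=e^{N\kappa_\epsilon}Z^\circ_{O_{\delta,\epsilon}} .$$
In this section limits are ordinary limits. All configurations have $y$ in a fixed small neighborhood of $y^*$, on which $Q$ is uniformly positive definite.

### 6.1 The Hessian factors

We use the Wegner estimate of Peled, Schenker, Shamis and Sodin [23, Theorem 2]. Add independent GOE matrices, normalized to have spectrum near $[-2,2]$, to the diagonal blocks of any deterministic symmetric matrix of size $m$. Then the mean number of eigenvalues in an interval of length $u$ is at most $Cmu$.

Write $n_J(u)$ for the number of eigenvalues of $J$ in $[-u,u]$, divided by $N$.

**Lemma 8.** *(i) The eigenvalues of $\Gamma_x$ lie in $[1/C,C]$.*

*(ii) Let $J_0$ be a deterministic symmetric matrix, block diagonal in case (C). Then $\mathbb E[n_{J_0+\epsilon J(x)}(u)\mid g(x)]\le Cu/\epsilon$.*

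*(iii) The limit $\nu_y$ exists, is continuous in $y$, and has bounded density. Fix $R$ and a tolerance. Outside a very rare event, $\|G\|\le R$ implies that the spectral measure of $J(x)$ is within that tolerance of $\nu_{y(x)}$ for all $x$.*

*Proof.* In case (S), let $p$ be the order of the tensor private to species $i$, and put $x_i^*=x_i$. In case (C), take $p\ge4$ with $c_p\ne0$, and let $(x_i^*)$ be the basis of $\operatorname{span}(x)$ dual to $(x_i)$. Perturb the tensor so as to add to its polynomial one of
$$(x_i^*\cdot z)^{p-1}(w\cdot z),\qquad(x_i^*\cdot z)^{p-2}(z\cdot\Omega z),$$
where $w\perp x_i$, and $\Omega$ is symmetric with $\Omega x_i=0$. The perturbations have norms at most $C|w|$ and $C|\Omega|$.

The first adds $w$ to $g_i$ and leaves the other gradients unchanged. This gives the lower bound in (i); the upper bound is clear.

The second leaves $g$ and $\mu$ unchanged and adds $2\Omega$ to the $i$th diagonal block of $J$. In case (S) it changes no other block. Hence, given $g$, the covariance of $J$ dominates that of a multiple of a block diagonal GOE. In case (C), $J$ is block diagonal and the same holds for each block separately. The Wegner estimate gives (ii).

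Orthogonally to $\operatorname{span}(x)$, the matrix $\partial\partial h$ is a finite sum of Kronecker products of $\ell\times\ell$ matrices, continuous in $Q$, with independent Gaussian matrices and their transposes. Its normalized moments converge, by Wick's formula. This gives $\nu_y$ and its continuity. The Wegner estimate bounds its density. Lipschitz spectral statistics concentrate at speed $N^2$ [24], so a union bound over a net in $(x,\mu)$ gives (iii). ∎

For $\eta>0$ split the determinant as $\frac1N\log|\det J|=D_\eta-\Lambda_\eta$, where
$$D_\eta=\frac1N\sum_i\log\max(|\lambda_i|,\eta),\qquad\Lambda_\eta=\frac1N\sum_i\log_+\frac\eta{|\lambda_i|}=\int_0^\eta n_J(u)\frac{du}u .$$
The next lemma shows that stationary points with small $\Lambda_\eta$ cannot crowd together, even when the Hessian has no gap.

**Lemma 9.** *Let $\|G\|\le R$ and $\eta\le1$. A set of stationary points with $\Lambda_\eta\le\sqrt\eta$ and diameter at most $c_R\eta$ has at most $e^{5N\sqrt\eta}$ elements.*

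*Proof.* It suffices to treat finite sets. If $x,x'$ are stationary and $|x-x'|\le r$, Taylor's formula shows that $J(x)$ maps the tangent part of $x'-x$ to a vector of norm at most $Lr^2$, where $L=L(R)\ge1$. The normal part has norm at most $r^2$.

Let $m_x(r)$ be the number of eigenvalues of $J(x)$ of modulus at most $16Lr$. For $r\le1/16$, the vector $x'-x$ is within $r/8$ of the span of their eigenvectors. Take an $r/8$-net of the ball of radius $r$ in this span. It splits any set of stationary points of diameter at most $r$ into at most $17^{m}$ parts of diameter at most $r/2$. Here $m$ is the least value of $m_x(r)$ on the set.

Start from $r=\eta/32L$ and iterate, choosing a part uniformly at random at each step. A given point $x$ survives forever with probability at least $17^{-\sum_jm_x(2^{-j}r)}$. We have
$$\sum_{j\ge0}m_x(2^{-j}r)\le N\Lambda_\eta(x)/\log2 .$$
At most one point survives, so these probabilities sum to at most one. ∎

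### 6.2 The gradient factors

Fix $\gamma>0$. Choose in this order $\delta$ small, $R$ large, and then $\eta,\epsilon',\epsilon$, each small in terms of the preceding parameters. Constants may now depend on $R$. Write
$$G=\sqrt{1-\epsilon^2}\,G^0+\epsilon G^1,$$
with $G^0,G^1$ independent copies of $G$.

Call $G^0$ *good* if $\|G^0\|\le R$ and Lemma 8(iii) holds for it with a tolerance small in terms of $\epsilon$. Let $R'$ be a large multiple of $R$. On the event $\|G^1\|\le R'$, let $\mathcal N^*$ count the stationary points for $G$ with $|y-y^*|<2\delta$ and $\Lambda_\eta\le\sqrt\eta$. Off this event put $\mathcal N^*=0$.

**Proposition 10.** *For good $G^0$ and large $N$,*
$$\mathbb E[\mathcal N^*\mid G^0]\ge e^{-N\gamma}\,V_{\delta,\epsilon}(G^0),\tag{12}$$
$$\mathbb E[\mathcal N_\delta;\ \|G^1\|\le R\mid G^0]\le e^{N\gamma}\,\mathbb E[\mathcal N^*\mid G^0],\tag{13}$$
$$\mathcal N^*\le e^{N\gamma}\,V_{3\delta,\epsilon'}(G^0).\tag{14}$$

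*Proof.* When $\|G^1\|\le R'$, we have $\|G-G^0\|\le C\epsilon$. By Lemma 8(iii) and Weyl's inequality, the Hessian for $G$ at any point with $|y-y^*|<3\delta$ then satisfies
$$n_J(u)\le C(u+\epsilon),\qquad|D_\eta-\mathcal D(y^*)|\le\gamma/5 .\tag{15}$$

Apply the Kac–Rice formula [25, Chapter 6] conditionally on $G^0$. The mean number of stationary points with a given property is the integral, over the uniform probability measure, of
$$p(x)\;\mathbb E\big[|\det J|\,\mathbf 1_{\text{property}}\ \big|\ G^0,\ g(x)=0\big].$$
Here, with $\rho_0$ the residual for $G^0$,
$$\frac1N\log p(x)=-\ell\log\epsilon-\frac12\log\det\Gamma(Q)+\frac\ell2\Big(1-\frac{(1-\epsilon^2)\rho_0^2}{\epsilon^2}\Big)+o(1).$$

Only points with $\rho_0\le C\epsilon$ and $|y(G^0,x)-y^*|<\frac32\delta$ contribute to the left side of (13). These include all the points counted by $V_{\delta,\epsilon}(G^0)$. At such a point, the conditional mean of $G^1$ has Euclidean norm at most a multiple of $R$, by Lemma 8(i). Its centered part has bounded mean injective norm. So $\|G^1\|\le R'$ with conditional probability at least $\frac34$.

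By Lemma 8(ii) and (15), the conditional mean of $\Lambda_\eta\mathbf 1\{\|G^1\|\le R'\}$ is at most
$$C\int_0^\eta\min\Big(\frac u\epsilon,\ u+\epsilon\Big)\frac{du}u\le C\Big(\eta+\epsilon\log\frac1\epsilon\Big).$$
Hence $x$ is counted by $\mathcal N^*$ with conditional probability at least $\frac12$. When it is counted, $|\det J|\ge e^{N(\mathcal D(y^*)-\gamma/4)}$. Whenever $\|G^1\|\le R'$, we have $|\det J|\le e^{N(\mathcal D(y^*)+\gamma/4)}$. Comparing the integrands proves (13). Integrating over $\rho_0<\epsilon$ proves (12).

For (14), let $x$ be counted by $\mathcal N^*$. Let $J_\eta$ be $J(x)$ with its eigenvalues in $(-\eta,\eta)$ replaced by $\eta$, and let $P_\eta$ project onto their eigenvectors. Take $z$ uniformly in the tangent ellipsoid
$$z\cdot\Gamma_x^{-1}z\le\ell\,(1-C_1\sqrt\eta)^2\,\epsilon'^2,$$
and put $x_z=\exp_x(J_\eta^{-1}z)$. Then $|x_z-x|\le C\epsilon'/\eta$, and
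$$|g(x_z)-z|\le2|P_\eta z|+C\epsilon'^2/\eta^2 .$$
By (15), the mean of $|P_\eta z|^2$ is at most $C\eta\epsilon'^2$. So if $C_1$ is large, at least half of the points $x_z$ have type in $O_{3\delta,\epsilon'}$ for $G^0$.

The ellipsoid has normalized volume $\exp N[\ell\log\epsilon'+\frac12\log\det\Gamma(Q)-O(\sqrt\eta)]$. The map $z\mapsto x_z$ has Jacobian $\exp N[-D_\eta+O(\epsilon'^2/\eta^2)]$. Thus each counted point contributes measure at least $e^{-N(\kappa_{\epsilon'}+\gamma/2)}$. By Lemma 9, no configuration is used by more than $e^{5N\sqrt\eta}$ counted points. This proves (14). ∎

### 6.3 Proof of Theorem 1

Almost surely the stationary points in question are nondegenerate [25, Proposition 6.5]. Bézout's theorem then gives $\mathcal N_\delta\le e^{C_0N}$. By Lemma 8(i), (1) and conditioning on $g(x)$, we also have, uniformly in $\epsilon\le1$ and for large $R$,
$$\mathbb EV_{\delta,\epsilon}\le e^{C_0N},\qquad\mathbb E[V_{\delta,\epsilon};\|G\|>R]\le e^{(C_0-cR^2)N}.$$
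Here $C_0$ and $c$ do not depend on $R$. So $\phi_n,\Sigma<\infty$. Moreover, the events that $G^0$ is not good or that $\|G^1\|>R$ contribute at an arbitrarily negative exponential rate to the moments below, once $R$ is large.

Put $\psi_n(\delta,\epsilon)=I_n(O_{\delta,\epsilon})+n\kappa_\epsilon$, $V=V_{\delta,\epsilon}(G^0)$ and $V'=V_{3\delta,\epsilon'}(G^0)$. The closure of $O_{3\delta,\epsilon'}$ lies in $O_{4\delta,e^\gamma\epsilon'}$. Theorem 3 gives
$$\mathbb EV^n\ge e^{N(\psi_n(\delta,\epsilon)-o(1))},\qquad\mathbb EV'^{\,n}\le e^{N(\psi_n(4\delta,e^\gamma\epsilon')+\ell\gamma+o(1))}.\tag{16}$$

*(i)* By (13), (14) and Jensen's inequality,
$$\mathbb E[\mathcal N_\delta^n;\ \|G^1\|\le R\mid G^0]\le e^{2N\gamma}V'^{\,n}$$
for good $G^0$. With (16), this proves the upper bound.

For the lower bound we may assume $\phi_n>-\infty$. By (12) and (14),
$$\mathbb E\mathcal N_{2\delta}^n\ge\mathbb E(\mathcal N^*)^n\ge e^{-2N\gamma}\,\mathbb E[VV'^{\,n-1};\ \text{good}].$$
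Hölder's inequality gives
$$\mathbb E[V^n;\ \text{good}]\le\big(\mathbb E[VV'^{\,n-1};\ \text{good}]\big)^n\big(\mathbb EV'^{\,n}\big)^{1-n}.$$
For small $\delta$ and $\epsilon'$ we have $\psi_n(4\delta,e^\gamma\epsilon')\le\phi_n+\gamma$. There are arbitrarily small $\epsilon$ with $\psi_n(\delta,\epsilon)\ge\phi_n-\gamma$. Hence the growth rate of $\mathbb E\mathcal N_{2\delta}^n$ is at least $\phi_n-O(\gamma/n)$.

*(ii)* Let $r>\Sigma$. If the parameters are small enough, Theorem 3 gives $V'\le e^{N(r-3\gamma)}$ outside an exponentially small event. Then (13), (14) and Markov's inequality give the first claim.

Now let $\Sigma>-\infty$. Choosing the parameters as in (i), Theorem 3 gives $V\ge e^{N(\Sigma-O(\gamma))}$ and $V'\le e^{N(\Sigma+O(\gamma))}$ with probability tending to one. For such good $G^0$, (12) and (14) imply that $\mathcal N^*\ge e^{N(\Sigma-O(\gamma))}$ with conditional probability at least $e^{-O(\gamma)N}$. The implied constants depend only on $\ell$. Since $\mathcal N_\delta$ increases with $\delta$, letting $\gamma\to0$ proves the second claim.

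*(iii)* The second claim of (ii) gives $\phi_n\ge n\Sigma$. For $r>\Sigma$, the first claim and Bézout's bound give $\phi_n\le\max(nr,\ nC_0-c)$, with $c>0$ independent of $n$. ∎

## 7 Saddles of finite index

We prove Theorem 2. Call a tuple $(x,v)$ in $\mathbb R^N$ *admissible* if it satisfies the conditions that define $O^{(k)}_{\delta,\epsilon}$, with the spectral condition imposed on all of $\operatorname{span}(v)^\perp$. Take $\delta$ small and $\epsilon$ much smaller, and work on $\|G\|\le R$.

### 7.1 From volumes to points

The map $\Phi$ is a vector field on the product of $k+1$ spheres, with bounded first and second derivatives. At an admissible tuple its derivative is block triangular, up to an error $O(\epsilon)$. The diagonal blocks are $J$ on $x^\perp$ and $J-\lambda_j$ on $v_j^\perp$. Their inverses are bounded, because the $\lambda_j^*$ are distinct and negative and the rest of the spectrum exceeds $\lambda_+/2$.

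The inverse function theorem, with constants independent of $N$, now gives three facts.

- Each admissible tuple is within $C\epsilon$ of a zero of $\Phi$.
- These zeros are separated by a distance independent of $\epsilon$ and $N$.
- Near each zero, the region $|\Phi|^2<(k+1)\epsilon^2$ has diameter $O(\epsilon)$ and uniform measure $\epsilon^{(k+1)N}|\det\nabla\Phi|^{-1}e^{O(\epsilon N)}$.

By Lemma 8(iii), $\frac1N\log|\det\nabla\Phi|$ equals $\mathcal D(\mu^*)+\sum_j\mathcal D(\mu^*-\lambda_j^*)$, up to an error that vanishes with $\delta$. Each stationary point that we count corresponds to $2^k$ zeros, one for each choice of signs of its eigenvectors.

Up to a doubling of $\delta$ and a vanishing error in the exponent, $\mathcal N_\delta^{(k)}$ is therefore the measure of the admissible tuples multiplied by
$$\exp N\Big[\mathcal D(\mu^*)+\sum_j\mathcal D(\mu^*-\lambda^*_j)-(k+1)\log\epsilon\Big].$$
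The type of an admissible tuple lies in $O^{(k)}_{\delta,\epsilon}$. The closure of this set lies in $O^{(k)}_{2\delta,e^\gamma\epsilon}$, since a non-strict lower bound on $J$ can be tested on finite combinations of terms. Theorem 3(ii) gives the upper bound of Theorem 2.

### 7.2 Absence of other unstable directions

For the lower bound, let $\tau\in O^{(k)}_{\delta,\epsilon}$ be typical, and fix an ultrafilter. The type controls $J$ only on $K_\tau$, so we must exclude low eigenvalues elsewhere.

Choose $\lambda'\in(\lambda_+-\delta,\lambda_+)$ strictly below the spectrum of $J$ on $K_\tau\ominus\operatorname{span}(v)$. Let $\mathcal E$ be the set of $(G,x,v)$ for which, after normalizing the vectors, the compression of $J$ to $\operatorname{span}(v)^\perp$ has an eigenvalue at most $\lambda'$. We claim that $\mathcal E$ is negligible.

Fix $\gamma_0>0$ with $\mu^*-\delta-\mu_m-\gamma_0>\lambda_+$. By (∗), given the answers of level at most $d$, the compression of $\partial\partial h$ to $K_d^\perp$ is a GOE matrix with edge $\mu_m$. It has an eigenvalue below $-\mu_m-\gamma_0$ with probability at most $e^{-2cN}$, where $c$ does not depend on $d$. Choose a window $A\ni\tau$ with $\mathbb EZ_A\le e^{N(a(\tau)+c)}$, and then $d$ so large that these answers determine its terms. This shows that the eigenvalue event is negligible.

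If $\mathcal E$ were not negligible, we could select a sequence in $\mathcal E$ of type $\tau$ that avoids this event. On $\mathbb H$, the self-adjoint operator $J$ preserves $K_\tau$, and hence also $K_\tau^\perp$. It is at least $\lambda_+$ on $K_\tau^\perp\subset K_d^\perp$. Its compression to $K_\tau\ominus\operatorname{span}(v)$ has spectrum strictly above $\lambda'$. So the compression of $J$ to $\operatorname{span}(v)^\perp$ has spectrum strictly above $\lambda'$, which contradicts membership in $\mathcal E$.

By Markov's inequality and (10), with probability tending to one, the tuples outside $\mathcal E$ in any small window about $\tau$ have volume at least $e^{N(a(\tau)-\gamma)}$, for any fixed $\gamma>0$. Their normalizations are admissible. Together with §7.1, this proves the lower bound. ∎

## 8 Interpretation

An invariant subspace $M$ plays the role of the center of a cluster. The cluster consists of the configurations of type $\tau$ that share this copy of $M$, and $a(\tau/M)$ is its annealed entropy.

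By (8), a single configuration of type $\tau$ forces a volume $e^{Ns(\tau)}$ of similar ones. If $s(\tau)>a(\tau)$, one cluster is already larger than the mean total volume, so the mean must come from rare samples. Indeed, (9) and (11) show that the probability of finding the type has exponent $a-s$, in the limit of small windows. The quantity maximized in $I_n$ can be read as
$$a-(1-n)s=(a-s)+ns .$$
The first part is the cost of finding the type, and the second is its volume raised to the power $n$.

A tractable example is a single field $G\in\mathbb R^N$ and a unit vector $x$. The type consists of $c=G\cdot x$ and $w=|G|^2$. Formula (2) gives
$$a=\tfrac12\log(w-c^2)-\tfrac12(w-1).$$
The only proper invariant subspace is the line through $G$, so $s=\frac12\log(1-c^2/w)$. Thus $s-a=\frac12(w-1-\log w)$, which is the large deviation rate of $|G|^2$. The typical types are those with $w=1$, as expected.

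## 9 Conclusion

We have computed the replica moments of the number of stationary points for all $0<n\le1$, for species and for copies under the assumptions of §2. For one species we have also found the quenched complexity of gapped stationary points of each finite index, with distinct negative eigenvalues. The functions $a$ and $s$ depend only on the orders of the tensors and the number of vectors. The coefficients of the model enter only through the constraint set and the Kac–Rice prefactor.

Two questions are not settled here. For stationary points without a spectral gap, our lower bound holds with probability $e^{-o(N)}$, which determines the replica limit but does not give convergence in probability. We have also not shown that the optimal types are described by the hierarchical matrices of [7]. The invariant subspaces of an optimal type are the natural place to look for that hierarchy.

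## Appendix: proof of Lemma 2

Put $\mathsf g=\sqrt NX$, which has standard Gaussian entries, and $\tilde F(\mathsf g)=\sqrt NF(X)$. Then $\tilde F$ is invariant and $L$-Lipschitz for the injective norm, hence also for the Euclidean norm. We must show that $\operatorname{Var}\tilde F\to0$.

Let $\mathsf T_k=\mathbb E[\tilde F\,{:}\mathsf g^{\otimes k}{:}]$ be the Hermite coefficients, where colons denote Wick products. Then
$$\operatorname{Var}\tilde F=\sum_{k\ge1}\frac{|\mathsf T_k|^2}{k!},\qquad\sum_{k\ge1}k\,\frac{|\mathsf T_k|^2}{k!}=\mathbb E|\nabla\tilde F|^2\le L^2 .$$
So it suffices to show that $|\mathsf T_k|\to0$ for each fixed $k\ge1$.

The block of $\mathsf T_k$ with labels $\alpha_1,\dots,\alpha_k$ is an invariant tensor of order $m=\sum_ip_{\alpha_i}$. By the first fundamental theorem for $O(N)$ [26], it is a linear combination of the tensors $\delta_\pi$. Here $\pi$ is a pairing of the $m$ slots, and $\delta_\pi$ is the corresponding product of Kronecker symbols multiplied by $N^{-m/4}$. The Gram matrix of the $\delta_\pi$ is $I+O(1/N)$. It therefore suffices to show that $\langle\mathsf T_k,\delta_\pi\rangle\to0$ for each $\pi$.

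View $\pi$ as a multigraph on $k$ vertices whose half-edges are the slots. All degrees are at least two, so it contains a cycle, possibly a loop or a double edge. Say the cycle passes through vertex $1$, using its slots $j$ and $j'$.

Let $\Theta$ be the tensor of order $p_{\alpha_1}$ obtained by contracting $\delta_\pi$ with ${:}\mathsf g_{\alpha_2}\otimes\dots\otimes\mathsf g_{\alpha_k}{:}$. Gaussian integration by parts gives
$$|\langle\mathsf T_k,\delta_\pi\rangle|=|\mathbb E\langle\nabla_{\alpha_1}\tilde F,\Theta\rangle|\le L\,\mathbb E\|\Theta\| .$$
Regard $\Theta$ as a matrix whose row index is the slot $j$. Then $\|\Theta\|^4\le\operatorname{Tr}(\Theta\Theta^{\mathsf T})^2$.

Expand the mean of this trace by Wick's formula. There are four copies of the graph, with $2m$ edges in all. In each term, every vertex other than $1$ is paired with a vertex of a different copy, and their half-edges are joined slot by slot. The trace joins the half-edges at the four copies of vertex $1$. In particular, it joins the slots $j$ and $j'$ of the first copy to *different* copies.

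The edges thus close up into loops, and the term equals $N^{\#\text{loops}-m}$. Each loop has at least two edges, because each half-edge is joined to another copy.

Suppose that every loop had exactly two edges. Then both ends of each edge of the first copy would be joined to the same copy. At each vertex other than $1$, all half-edges are joined to the same copy as well. Following the cycle, we would find that $j$ and $j'$ are joined to the same copy, which is false.

So there are at most $m-1$ loops. The number of terms does not depend on $N$, and therefore $\mathbb E\|\Theta\|^4=O(1/N)$. ∎
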